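# The complexity of optimal stopping under law-invariant model uncertainty: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of optimal stopping under model uncertainty without time-consistency. Rewards lie in $[0,1]$, there are finitely many exercise dates, stopping may be randomised, and uncertainty is described by a Hölder-continuous probability distortion $g$. A convex $g$ corresponds to maximising a worst-case expectation. In this case we compute an $\varepsilon$-optimal stopping time from $\exp(O(\varepsilon^{-1/3}\log^4(1/\varepsilon)))$ Snell envelopes and expectations, on any filtered probability space and uniformly in the number of dates. Suppose that $g$ is also $C^3$ on $(0,1)$, with finitely many changes of convexity, and assume the exponential time hypothesis. Then exactly three cases occur on finite Markov chains. The optimal dependence of the running time on $\varepsilon$ is polynomial for concave $g$, it is $\exp(\varepsilon^{-1/3+o(1)})$ for nonlinear convex $g$, and it is $\exp(\varepsilon^{-1/2+o(1)})$ otherwise. For general law-invariant penalties with bounded densities, the exponent is at most $1/2$, given evaluations of the objective. Under the same hypothesis, this exponent is attained by arbitrarily small perturbations of a truncated $\chi^2$-divergence.

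**Keywords** Model uncertainty · Optimal stopping · Probability distortion · Approximation scheme · Exponential time hypothesis

**Mathematics Subject Classification (2020)** 60G40 · 68Q17 · 68W25 · 91G60

## 1 Introduction

This paper concerns the computational cost of the stopping problems

$$\sup_{\tau\in\mathcal T}\ \sup_{Q\ll P}\big(E_Q[Y_\tau]-\beta(Q)\big),\tag{1.1}$$

$$\sup_{\tau\in\mathcal T}\ \inf_{Q\ll P}\big(E_Q[Y_\tau]+\beta(Q)\big).\tag{1.2}$$

Here $Y$ is a reward process, $P$ a reference measure and $\beta$ a penalty function. Problem (1.1) is faced by the seller of an American claim. Problem (1.2) is faced by a holder who is ambiguity averse in the sense of Maccheroni et al. [20]; see also Pichler and Shapiro [22]. We take $\beta$ to be *law-invariant*, meaning that $\beta(Q)$ depends only on the law of $dQ/dP$. Time-consistency, which underlies dynamic programming as in Riedel [23], then essentially requires an entropic penalty (Kupper and Schachermayer [19]).

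Our starting point is the work of Belomestny, Hübner and Krätschmer [2], who solve (1.1) by simulation when $\beta(Q)=E[\Phi(dQ/dP)]$ is a divergence. They use the fact, due to Belomestny and Krätschmer [3], that the problem then reduces to a one-parameter family of standard stopping problems. It therefore inherits the martingale dual of Rogers [24]. We ask how far such a reduction extends and what it must cost.

The main class we consider is

$$V(g)=\sup_{\tau\in\mathcal T}\int_0^1 g(P[Y_\tau>y])\,dy,\tag{1.3}$$

where $g$ is a probability distortion, $0\le Y\le1$, and there are finitely many exercise dates. Let $g$ be Hölder-continuous and $C^3$ on $(0,1)$, with finitely many changes of convexity. The cost of reaching accuracy $\varepsilon$ is then as follows.

| Shape of $g$ | Typical interpretation | Cost |
|---|---|---|
| concave | seller's problem (1.1) | $\varepsilon^{-O(1)}$ |
| convex, not linear | holder's problem (1.2) | $\exp(\varepsilon^{-1/3+o(1)})$ |
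| neither | inverse S-shaped weighting | $\exp(\varepsilon^{-1/2+o(1)})$ |

The upper bounds are unconditional. The matching lower bounds assume the exponential time hypothesis (ETH), and hold already for finite models with two dates.

The main contribution is the exponent $1/3$. Problem (1.3) with convex $g$ amounts to a global search over concave utility functions. Even with a Lipschitz bound, these have metric entropy of order $\varepsilon^{-1/2}$ (Bronshtein [9]). Under ETH, the exponent $1/2$ is indeed optimal for an agent who chooses between lotteries. A stopping decision is special because one of its two alternatives is a sure amount. We show that this forces the relevant stopping times to have rewards which are close path by path, and not only in law. The search then splits into weakly interacting local searches.

For general law-invariant penalties with bounded densities, we solve (1.1) and (1.2) with exponent $1/2$. Under ETH this is optimal for explicit penalties arbitrarily close to a divergence. For these penalties no efficiently verifiable dual representation exists, unless $\mathrm{NP}=\mathrm{coNP}$. Thus the tractability found in [2, 3] does not survive small perturbations of the penalty.

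Let us relate these results to earlier work. Belomestny and Krätschmer [4] derive primal and dual representations for concave distortions and law-invariant coherent risk measures. The first row of the table is a routine consequence of the concavity used there. Xu and Zhou [26] treat distorted stopping of a geometric Brownian motion by Skorokhod embedding. Huang and Yu [14] study equilibria, whereas we study the precommitted value.

The closest algorithms come from Markov decision processes. Bäuerle and Glauner [1] split the minimisation of a spectral risk measure into a standard inner problem and a global outer problem, whose discretisation has of order $1/\varepsilon$ variables. Our formula (5.2) is this splitting. Brihaye et al. [7] approximate prospect-theoretic values in time exponential in the number of outcomes. Jeantet and Spanjaard [17] prove NP-hardness of rank-dependent utility maximisation in general decision trees. We know of no earlier sharp exponents for stopping problems. Our results concern worst-case asymptotics, and we make no claim about practical efficiency.

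Section 2 fixes the setting. Upper bounds are stated in Sect. 3 and lower bounds in Sect. 4. Sections 5–7 contain the proofs, and the Appendix states two results that we quote.

## 2 Setup

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=1,\dots,T},P)$ be a filtered probability space and $Y$ an adapted $[0,1]$-valued process. The space carries a uniform random variable independent of $\mathcal F_T$. We write $\mathcal T$ for the stopping times of the filtration enlarged by this variable. Stopping times of $(\mathcal F_t)$ are called *nonrandomised*. The laws of $Y_\tau$, $\tau\in\mathcal T$, form a convex set, and randomisation does not change the value of a standard stopping problem.

A *distortion* is a continuous nondecreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For $0\le X\le1$ put

$$\rho_g(X)=\int_0^1g(P[X>y])\,dy,$$

so that $V(g)=\sup_\tau\rho_g(Y_\tau)$. We also apply $\rho_g$ to laws. The distortion $\hat g(s)=1-g(1-s)$ satisfies $\rho_g(X)=1-\rho_{\hat g}(1-X)$.

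**Example 2.1** Let $g$ be concave and $\mathcal Q=\{Q:Q[A]\le g(P[A])\text{ for all }A\}$. Then

$$\rho_g(X)=\sup_{Q\in\mathcal Q}E_Q[X],\qquad \rho_{\hat g}(X)=\inf_{Q\in\mathcal Q}E_Q[X];$$

see Föllmer and Schied [12, Sects. 4.6–4.7]. So concave distortions give instances of (1.1), and convex distortions give instances of (1.2). Average value at risk corresponds to $g(s)=\min(1,s/(1-\alpha))$.

We call $g$ *piecewise curved* if $[0,1]$ is a finite union of intervals on each of which $g$ is convex or concave. We call $g$ *regular* if it is piecewise curved, Hölder-continuous on $[0,1]$ and $C^3$ on $(0,1)$. Power distortions and the increasing weighting functions of Tversky and Kahneman [25] are regular.

A *standard operation* is one of the following.

- The computation of the Snell envelope of $(u(Y_t))$ for a given step function $u$.
- The computation of $E[R_\vartheta]$, where the process $R$ and the first entrance time $\vartheta$ are given by pointwise formulas in $Y$ and previously computed envelopes.

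The *cost* of an algorithm is its number of standard and arithmetic operations. To *solve a problem with accuracy* $\varepsilon$ means to compute its value up to $\varepsilon$, together with an $\varepsilon$-optimal $\tau\in\mathcal T$. The distortion is fixed throughout, and we assume that it can be evaluated with error $\delta$ in time polynomial in $1/\delta$.

A *finite model* is a finite-state Markov chain, such as a scenario tree, with rational transition probabilities and rewards listed for each date. In a finite model, standard operations take polynomial time by backward induction. Cost bounds then become bounds on the running time, up to a polynomial factor.

## 3 Reduction to standard stopping problems

Let $\varepsilon\in(0,1/2)$. Our main result needs no differentiability of $g$.

**Theorem 3.1** *Let $g$ be a convex Hölder-continuous distortion. Then (1.3) can be solved with accuracy $\varepsilon$ at cost*

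$$\exp\big(C\varepsilon^{-1/3}\log^4(1/\varepsilon)\big),$$

*where $C$ depends only on $g$. The stopping time produced is nonrandomised.*

In particular, the bound does not depend on $T$, the filtration or the dimension of an underlying state process. The remaining upper bounds use more familiar arguments.

**Theorem 3.2** *The following problems can be solved with accuracy $\varepsilon$ at the stated cost.*

1) *Problem (1.3) with $g$ concave and Hölder-continuous, at cost $\varepsilon^{-C}$.*

2) *Problem (1.3) with $g$ piecewise curved and Hölder-continuous, at cost $\exp(C\varepsilon^{-1/2}\log^2(1/\varepsilon))$.*

3) *Problems (1.1) and (1.2) with $\beta\ge0$ law-invariant, not identically infinite, and finite only if $dQ/dP\le b$, at cost $\exp(C\varepsilon^{-1/2}\log(1/\varepsilon))$. Here an evaluation of the objective at a given finitely supported law counts as one operation.*

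*The constant $C$ depends only on $g$ or $b$, respectively.*

## 4 Optimality of the exponents

ETH asserts that satisfiability of 3-CNF formulas with $L$ clauses cannot be decided in time $2^{o(L)}$. This is equivalent to the usual formulation by Impagliazzo et al. [15].

Define the *exponent* of a stopping problem as the infimum of all $a>0$ with the following property: some deterministic algorithm computes the value of every finite model up to $\varepsilon$ in time $\exp(O(\varepsilon^{-a}))$ times a polynomial in the size of the model.

**Theorem 4.1** *Assume ETH and let $g$ be regular.*

1) *If $g$ is convex and not the identity, the exponent of (1.3) is at least $1/3$.*

2) *If $g$ is neither convex nor concave, the exponent of (1.3) is at least $1/2$.*

*Both bounds hold already for $T=2$.*

Together with Sect. 3, this gives the classification.

**Corollary 4.2** *Assume ETH and let $g$ be regular. The exponent of (1.3) is $0$ if $g$ is concave, $1/3$ if $g$ is convex and not the identity, and $1/2$ otherwise.*

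Write $q_X$ for the quantile function of $X$. For $0\le\gamma\le1/20$, set

$$\beta_\gamma(Q)=\frac12\int_0^1\big(q_{dQ/dP}(p)-1-\gamma\cos2\pi p\big)^2dp\qquad\text{if }dQ/dP\le2,$$

and $\beta_\gamma(Q)=\infty$ otherwise. Replacing $\beta_\gamma$ by its closed convex hull changes neither (1.1) nor (1.2). The penalty $\beta_0$ is a truncated $\chi^2$-divergence, for which (1.1) reduces to a one-parameter family of standard problems.

**Theorem 4.3** *Assume ETH. For each rational $\gamma\in(0,1/20]$, problems (1.1) and (1.2) with penalty $\beta_\gamma$ have exponent at least $1/2$, already for $T=2$.*

A dual martingale serves to certify an upper bound on the value. Say that a problem has a *polynomial dual* if there is a verifier with the following properties. Given a finite model, a rational $x$, an accuracy $\varepsilon$ and a certificate, it runs in time polynomial in $1/\varepsilon$ and the sizes of the model and of $x$. It accepts only if the value is at most $x$, and it accepts some certificate if the value is at most $x-\varepsilon$.

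**Corollary 4.4** *Unless $\mathrm{NP}=\mathrm{coNP}$, none of the problems in Theorems 4.1 and 4.3 has a polynomial dual.*

**Remark 4.5** The exponent $1/3$ is specific to stopping. Suppose the agent instead observes a state and then chooses between two lotteries. Under ETH, the exponent is then at least $1/2$ for every regular $g$ which is not concave. This is shown at the end of Sect. 7.3.

## 5 Proof of Theorem 3.1

### 5.1 Preparations and notations

Implied constants depend only on $g$. It is convenient to minimise a loss. Fix an integer $n\ge2$ and put

$$m=n^3,\qquad \Delta=m^2/n^2,\qquad X_t=\lfloor m(1-Y_t)\rfloor,\qquad S_j^\tau=P[X_\tau\ge j].$$

The distortion $\hat g$ is concave. Let $\delta=n^{-C}$ for a large integer $C$. By Hölder continuity, we can compute a concave distortion which is linear between multiples of $\delta$ and within $1/m$ of $\hat g$: take the concave hull of approximate values on this grid. Multiply it by $m$ and round its slopes down to integers. The result has the form

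$$G(s)=\sum_{k=1}^K\min(s,\alpha_k),\qquad 1\ge\alpha_1\ge\dots\ge\alpha_K\ge\delta,\qquad K\le m/\delta,$$

with $G\le m$ and $|G-m\hat g|\le2$. Hence $\Psi(\tau)=\sum_{j=1}^mG(S^\tau_j)$ satisfies

$$\big|\rho_g(Y_\tau)-1+\Psi(\tau)/m^2\big|\le3/m.\tag{5.1}$$

For $u:\{0,\dots,m\}\to\mathbb R$, let

$$U_t(u)=\operatorname*{ess\,inf}_{\tau\ge t}E[u(X_\tau)\mid\mathcal F_t],\qquad v(u)=E[U_1(u)].$$

Put $h(s)=\#\{k:\alpha_k>s\}$ and $c(k)=\sum_{i>k}\alpha_i$. Then $G'=h$ almost everywhere and $s\,h(s)\le m$. Moreover, $G(s)=\min_{0\le k\le K}(ks+c(k))$, with the minimum attained at $k=h(s)$. Therefore

$$\inf_{\tau\in\mathcal T}\Psi(\tau)=\min_{k\in\{0,\dots,K\}^m}\Big(v(u^k)+\sum_{j=1}^mc(k_j)\Big),\qquad u^k(j)=\sum_{i\le j}k_i.\tag{5.2}$$

In particular, $\Psi$ has a nonrandomised minimiser $\tau^*$. We write $S_j^*=S_j^{\tau^*}$.

### 5.2 Outline of the proof

By (5.2), we have to find the slopes $h(S_j^*)$. We guess small intervals containing them. The lengths of these intervals define a new scale for the loss, and the remaining unknown is a 1-Lipschitz function $\varphi$ on that scale.

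Optimality of $\tau^*$ forces all relevant stopping times to have almost the same law on the new scale. Since stopping times can be pasted, closeness in law improves to closeness along paths. A path which is about to stop near level $z$ thus needs only coarse information on $\varphi$ far from $z$. This allows us to optimise $\varphi$ by dynamic programming over the levels $z$.

### 5.3 Three lemmas

The first lemma provides grids which become coarser with the distance from a given point, as in fast summation methods (Greengard and Rokhlin [13]). For $z\in\mathbb N_0$, let $\Pi_z$ consist of all $w\in\mathbb N_0$ for which there is $k\in\mathbb N_0$ with

$$2^k\mid w\qquad\text{and}\qquad\min(|w-z|,w)\le3n2^k.$$

Note that $0\in\Pi_0\subseteq\Pi_z$. Put $\pi_z(w)=\max(\Pi_z\cap[0,w])$.

**Lemma 5.1**

a) *The set $\Pi_z\cap[0,N]$ has $O(n\log(N+2))$ elements.*

b) *We have $\pi_0(w)\le\pi_z(w)\le w$ and $w-\pi_z(w)\le|w-z|/n$.*

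c) *For each $w$, the set $\{z:w\in\Pi_z\}$ is an interval of integers containing $w$ and $w+1$.*

*Proof* Each $k\le\log_2N$ contributes $O(n)$ points, and larger $k$ contribute only $0$. This gives a).

For b), if $|w-z|<n$, then $w\in\Pi_z$. Otherwise choose $k$ with $2^k\le|w-z|/n<2^{k+1}$ and round $w$ down to a multiple of $2^k$. The result is within $3n2^k$ of $z$, so it lies in $\Pi_z$.

The set in c) is either $\mathbb N_0$, or the intersection of $\mathbb N_0$ with an interval centred at $w$ of radius at least $3n$. □

**Lemma 5.2** *One can compute a set $\Gamma\subseteq\{0,\dots,K\}$ of size $O(n\log^2n)$, containing $0$ and $K$, with the following property. Let $s^*\in[0,1]$ and $h^*=h(s^*)$. Let $h^-\le h^*\le h^+$ be the nearest elements of $\Gamma$ on either side, and $d=h^+-h^-$. Then $ds^*\le m/n$ and*

$$G(s)\le G(s^*)+h^*(s-s^*)-d|s-s^*|+m/n^2\qquad\text{for all }s\in[0,1].\tag{5.3}$$

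*Proof* Let

$$B=\{K\}\cup(\Pi_0\cap[0,K])\cup\{h((1+1/n)^{-i}):i\in\mathbb N_0\}.$$

Since $h=K$ on $[0,\delta)$, we have $|B|=O(n\log n)$. Let $\Gamma$ consist of the numbers $b$ and $b\pm2^i$ in $[0,K]$, where $b\in B$ and $i\in\mathbb N_0$.

We claim that $d\le\operatorname{dist}(h^*,B)$. This is clear if $h^*\in\Gamma$, since then $d=0$. Otherwise a nearest $b\in B$ satisfies $2^i<|h^*-b|<2^{i+1}$ for some $i$, and then $d\le2^i$.

Lemma 5.1 b) now gives $d\le h^*/n$, and so $ds^*\le m/n$.

If $s^*=0$, then $h^*=K$ and $d=0$, and (5.3) follows from concavity. Otherwise choose consecutive powers $s'<s''\le1$ of $1+1/n$ with $s'\le s^*\le s''$. Both $h(s')$ and $h(s'')$ belong to $B$. Hence $h\ge h^*+d$ on $[0,s']$ and $h\le h^*-d$ on $[s'',1]$. Integration gives

$$G(s)\le G(s^*)+h^*(s-s^*)-d\operatorname{dist}(s,[s',s'']).$$

The last distance is at least $|s-s^*|-s^*/n$, which proves (5.3). □

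The next lemma turns closeness in law into closeness along paths. It uses the test functions of Korovkin's theorem on positive operators [18].

**Lemma 5.3** *Let $Z,Z'$ take values in $\{0,\dots,N\}$, with $Z$ measurable for a $\sigma$-field $\mathcal G$. Suppose that*

$$\big|E[1_A(\psi(Z')-\psi(Z))]\big|\le\Lambda$$

*for all $A\in\mathcal G$ and all 1-Lipschitz $\psi$. Then $E|Z'-Z|\le20\Lambda\log_2(2N+2)$.*

*Proof* The hypothesis extends, with bound $2\Lambda$, from $1_A$ to all $\mathcal G$-measurable weights with values in $[-1,1]$. For $\omega>0$,

$$1-\cos\omega(Z'-Z)=\cos\omega Z\,(\cos\omega Z-\cos\omega Z')+\sin\omega Z\,(\sin\omega Z-\sin\omega Z').$$

Hence $E[1-\cos\omega(Z'-Z)]\le4\omega\Lambda$.

If $2^k\le|x|<2^{k+1}$, then $1-\cos(2^{-k}x)\ge1-\cos1>2/5$. So every integer $x$ with $|x|\le N$ satisfies

$$|x|\le5\sum_{k\ge0:\,2^k\le N}2^k\big(1-\cos(2^{-k}x)\big).$$

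Insert $x=Z'-Z$ and take expectations. □

### 5.4 The algorithm

A *guess* consists first of two nondecreasing sequences $h^-\le h^+$ in $\Gamma^m$. They determine

$$d_j=h_j^+-h_j^-,\qquad \zeta(j)=\sum_{i\le j}d_i,\qquad u^-(j)=\sum_{i\le j}h_i^-,\qquad Z_t=\zeta(X_t),$$

and $N=\zeta(m)\le mK$. The guess also specifies a function $\varphi_0:\Pi_0\cap[0,N]\to\{0,\dots,N\}$. There are at most $(m+1)^{|\Gamma|}$ nondecreasing sequences in $\Gamma^m$, so the number of guesses is $\exp(O(n\log^3n))$.

Fix a guess. Let $\mathcal A$ be the set of functions $\varphi$ on $\{0,\dots,N\}$ which extend $\varphi_0$, start at $0$ and have increments in $\{0,1\}$. Discard the guess if $\mathcal A$ is empty. For $\varphi\in\mathcal A$ and $1\le i\le d_j$, put

$$x_{ji}=\varphi(\zeta(j-1)+i)-\varphi(\zeta(j-1)+i-1),$$

and define

$$u_\varphi=u^-+\varphi\circ\zeta,\qquad \bar c(\varphi)=\sum_{j=1}^m\Big(c(h_j^-)-\sum_{i=1}^{d_j}x_{ji}\,\alpha_{h_j^-+i}\Big).$$

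Then for every $\tau$,

$$\Psi(\tau)\le E[u_\varphi(X_\tau)]+\bar c(\varphi).\tag{5.4}$$

Indeed, the right-hand side replaces each term $\min(S^\tau_j,\alpha_k)$ of $\Psi(\tau)$ by one of its two arguments.

For $0\le z\le N$, set

$$u_{\varphi,z}=u^-+\varphi\circ\pi_z\circ\zeta,\qquad \underline u=u^-+\varphi_0\circ\pi_0\circ\zeta,\qquad \overline u=\underline u+\zeta/n.$$

Since $\varphi$ is nondecreasing and 1-Lipschitz, Lemma 5.1 b) gives

$$\underline u\le u_{\varphi,z}\le u_\varphi\le\overline u,\qquad u_\varphi-u_{\varphi,z}\le|\zeta-z|/n.\tag{5.5}$$

Define the stopping time

$$\vartheta=\min\{t:\underline u(X_t)\le U_t(\overline u)\}\le T.$$

If $\underline u\le u\le\overline u$ and $t<\vartheta$, then $u(X_t)\ge\underline u(X_t)>U_t(\overline u)\ge U_t(u)$. So $U(u)$ is a martingale up to $\vartheta$, and

$$v(u)=E[U_\vartheta(u)]\qquad\text{whenever }\underline u\le u\le\overline u.\tag{5.6}$$

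We approximate $v(u_\varphi)$ by

$$\tilde v(\varphi)=\sum_{z=0}^NE\big[1_{\{Z_\vartheta=z\}}U_\vartheta(u_{\varphi,z})\big].$$

For each guess, the algorithm finds a minimiser $\hat\varphi$ of $\tilde v+\bar c$ over $\mathcal A$. It then computes an optimal stopping time $\hat\tau$ for $v(u_{\hat\varphi})$ and evaluates $\Psi(\hat\tau)$. It returns the best $\hat\tau$ over all guesses.

**Lemma 5.4** *The algorithm has cost $\exp(O(n\log^3n))$.*

*Proof* We use nonserial dynamic programming (Bertelè and Brioschi [6]). Let $\varphi_z$ be the restriction of $\varphi$ to $\Pi_z\cap[0,N]$. The $z$th summand of $\tilde v$ depends only on $\varphi_z$. The same holds for the constraints $\varphi(0)=0$ and $\varphi=\varphi_0$ on $\Pi_0\cap[0,N]$. It also holds for the increment $\varphi(z)-\varphi(z-1)$, and hence for the constraint on that increment and its contribution to $\bar c$.

By Lemma 5.1 c), functions $\varphi_z$ which agree on the common domain for consecutive $z$ are restrictions of a single function. The minimisation is therefore a shortest path problem with $N+1$ layers. Each layer has at most $(N+1)^{O(n\log n)}=\exp(O(n\log^2n))$ nodes, and the weight of a node needs two standard operations. Multiplying by the number of guesses proves the claim. □

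### 5.5 Error analysis

Consider the following guess. Take $h_j^\pm$ from Lemma 5.2 with $s^*=S_j^*$. These sequences are nondecreasing, because $j\mapsto S_j^*$ and $h$ are nonincreasing. Define $\varphi^*$ by letting $x_{ji}=1$ exactly when $h_j^-+i\le h(S_j^*)$, and let $\varphi_0$ be its restriction.

Then $u^*=u_{\varphi^*}$ has increments $h(S_j^*)$, and (5.4) is an equality for $(\tau^*,\varphi^*)$. Put

$$W(\sigma)=\sum_{j=1}^md_j|S^\sigma_j-S^*_j|.$$

Summation by parts gives

$$\big|E[\psi(Z_\sigma)]-E[\psi(Z_{\tau^*})]\big|\le W(\sigma)\qquad\text{for 1-Lipschitz }\psi.\tag{5.7}$$

Sum the two inequalities of Lemma 5.2 over $j$, and use $\Psi(\sigma)\ge\Psi(\tau^*)$. For every $\sigma$, we get

$$E[Z_{\tau^*}]\le n\Delta,\qquad W(\sigma)\le E[u^*(X_\sigma)]-E[u^*(X_{\tau^*})]+\Delta.\tag{5.8}$$

Call a stopping time $\sigma\ge\vartheta$ *admissible* if

$$E[\underline u(X_\sigma)\mid\mathcal F_\vartheta]\le U_\vartheta(\overline u).$$

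The time $\vartheta$ itself is admissible. So is the first optimal time from $\vartheta$ onwards for any $u$ between $\underline u$ and $\overline u$. Admissibility is preserved under pasting along finite $\mathcal F_\vartheta$-measurable partitions.

**Proposition 5.5** *For the above guess, every admissible $\sigma$ satisfies*

$$E|Z_\sigma-Z_\vartheta|\le240\,\Delta\log_2(2N+2).$$

*Proof* By (5.5), admissibility and (5.6),

$$E[u^*(X_\sigma)]\le E[\underline u(X_\sigma)]+\frac{E[Z_\sigma]}n\le v(\overline u)+\frac{E[Z_\sigma]}n\le E[u^*(X_{\tau^*})]+\frac{E[Z_{\tau^*}]+E[Z_\sigma]}n.$$

By (5.7), $E[Z_\sigma]\le E[Z_{\tau^*}]+W(\sigma)$. So (5.8) yields $W(\sigma)\le3\Delta+W(\sigma)/n$, and hence $W(\sigma)\le6\Delta$.

Let $A\in\mathcal F_\vartheta$. Apply this bound to the admissible times $\vartheta$ and $\sigma1_A+\vartheta1_{A^c}$. By (5.7),

$$\big|E[1_A(\psi(Z_\sigma)-\psi(Z_\vartheta))]\big|\le12\Delta$$

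for every 1-Lipschitz $\psi$. Now apply Lemma 5.3. □

*Proof of Theorem 3.1* Keep the above guess and let $\varphi\in\mathcal A$. By (5.5) and (5.6), $\tilde v(\varphi)\le v(u_\varphi)$.

On $\{Z_\vartheta=z\}$, let $\sigma$ be the first optimal time from $\vartheta$ onwards for $u_{\varphi,z}$. This $\sigma$ is admissible. By (5.5) and Proposition 5.5,

$$v(u_\varphi)\le E[u_\varphi(X_\sigma)]\le\tilde v(\varphi)+\frac1nE|Z_\sigma-Z_\vartheta|\le\tilde v(\varphi)+e_n,$$

where $e_n=O(m^2n^{-3}\log n)$ does not depend on $\varphi$. Together with (5.4), this gives

$$\Psi(\hat\tau)\le\tilde v(\hat\varphi)+\bar c(\hat\varphi)+e_n\le\tilde v(\varphi^*)+\bar c(\varphi^*)+e_n\le\Psi(\tau^*)+e_n.$$

By (5.1), the algorithm has accuracy $O(n^{-3}\log n)$. Take $n$ to be a large multiple of $(\varepsilon^{-1}\log(1/\varepsilon))^{1/3}$, rounded up, and apply Lemma 5.4. □

**Remark 5.6** Suppose that the underlying process is available only through conditional simulation. Formula (5.2) involves $(K+1)^m$ standard problems, with rewards bounded by $mK$. Generate a random tree as in Broadie and Glasserman [8], with branching number polynomial in $T/\varepsilon$. Apply Hoeffding's inequality to the true envelopes at each node, and take a union bound over nodes and problems. With probability at least $0.99$, the tree approximates all these values within $\varepsilon$. Running the algorithm on the tree then estimates $V(g)$ up to $O(\varepsilon)$ from $(T/\varepsilon)^{O(T)}$ simulated transitions, in any dimension.

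## 6 Proof of Theorem 3.2

Let $m=n^2$, with $n$ a large multiple of $\varepsilon^{-1/2}$ rounded up, and now put $X_t=\lfloor mY_t\rfloor$. Replacing $Y$ by $X/m$ changes each objective by at most $1/m$. Optimising a linear function of the law of $X_\tau$ is a standard stopping problem, so Theorem A.2 applies to the set of these laws.

*Proof of 1)* Approximate $g$ by a concave piecewise linear function as in Sect. 5.1. Extend it linearly and average it over a polynomially small window. This gives a concave function within $O(1/m)$ of $g$ whose derivative has Lipschitz constant $n^{O(1)}$. Theorem A.2 proves the claim. □

Parts 2) and 3) use a common algorithm. Put

$$c_\tau(y)=E[(X_\tau-y)^+],\qquad A_\tau(p)=\int_{1-p}^1q_{X_\tau}(s)\,ds=\min_{y\in\mathbb Z}\big(py+c_\tau(y)\big).$$

The minimum is attained in $\{0,\dots,m\}$.

Enumerate all $J_0\subseteq\{0,\dots,m\}$ with at most $r$ elements, and let $J=J_0+\{-1,0,1\}$. Enumerate all $c^0\in[0,m+1]^J$ on a grid of mesh $n^{-C}$. For each pair, minimise $\sum_{y\in J}(c_\tau(y)-c^0(y))^2$ up to $n^{-2C}$ by Theorem A.2. Return the stopping time with the best objective. The cost is $\exp(O(r\log n))$.

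Fix a $1/m$-optimal $\tau^*$ for the rounded problem. For each $J_0$, one of the computed $\tau$ satisfies

$$|c_\tau-c_{\tau^*}|\le\delta\quad\text{on }J,\tag{6.1}$$

where $\delta$ can be made any fixed negative power of $n$. It remains to choose $r$ and $J_0$.

*Proof of 2)* We first approximate $g$ within $O(n^{-2})$ by a piecewise linear $\tilde g$ with $r=O(n\log n)$ knots and slopes $n^{O(1)}$.

Consider a concave piece on $[s_0,s_1]$; convex pieces are treated by reflection. Fine interpolation replaces it, with error $n^{-2}$, by a concave nondecreasing $f$ with slopes at most $n^{C'}$. Note that $(s-s_0)f'(s)\le1$. Place knots where $s-s_0$ is a power of $1+1/n$ exceeding $n^{-C'-2}$, and where $f'$ crosses such a power in $[n^{-2},n^{C'}]$. Between consecutive knots $s<s'$, the interpolation error is at most

$$(s'-s)\big(f'(s+)-f'(s'-)\big)=O(n^{-2}).$$

Write $\tilde g(s)=\sum_iw_i\min(s,p_i)$, where $|w_i|\le n^{O(1)}$. Then $\rho_{\tilde g}(X_\tau/m)=m^{-1}\sum_iw_iA_\tau(p_i)$.

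Let $J_0$ contain a minimiser $y_i$ of $p_iy+c_{\tau^*}(y)$ for each $i$. By (6.1), the convex function $p_iy+c_\tau(y)$ decreases by at most $2\delta$ in a unit step away from $y_i$. Hence $|A_\tau(p_i)-A_{\tau^*}(p_i)|\le(2m+1)\delta$. A sufficiently small $\delta$ completes the proof. □

*Proof of 3)* By the Hardy–Littlewood inequality [12, Sect. 4.5], each objective is a supremum or infimum of functionals $\int_0^1\sigma q_X+\text{const}$, with $\sigma$ monotone and $0\le\sigma\le b$. Integration by parts shows that its values at $X_\tau/m$ and $X_{\tau^*}/m$ differ by at most

$$\frac{2b}m\sup_p|A_\tau(p)-A_{\tau^*}(p)|\le\frac{2b}m\max_{0\le y\le m}|c_\tau(y)-c_{\tau^*}(y)|.$$

Let $J_0$ consist of the multiples of $n$ in $[0,m]$ and the quantiles $q_{X_{\tau^*}}(i/n)$, $1\le i\le n$. Thus $r=2n+1$.

For consecutive $y<y'$ in $J_0$, we have $P[y<X_{\tau^*}<y']\le1/n$. This probability is a difference of two slopes of $c_{\tau^*}$ on $J$. So (6.1) gives $P[y<X_\tau<y']\le1/n+4\delta$. On $[y,y']$, both $c_\tau$ and $c_{\tau^*}$ are therefore within $n(1/n+4\delta)$ of their chords. Hence $\max|c_\tau-c_{\tau^*}|\le3$ for small $\delta$, which proves the claim. □

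## 7 Proofs of the results in Section 4

### 7.1 Preparations and notations

Let $H$ be a graph as in Theorem A.1, with $n$ vertices and degrees at most $d$. We may assume that $n$ is large. We encode its maximum cut in a model with two dates.

Fix an integer $M$ and $\kappa\in(0,1/4]$. The *point* $j\in\{1,\dots,M\}$ stands for the reward $j/M$, and the *cell* $j$ is $[j/M,(j+1)/M)$. All points used in the constructions correspond to a fixed compact subinterval of $(0,1)$. Let

$$\mu_0=(1-\kappa)\,\mathrm{Leb}_{[0,1]}+\frac\kappa M\sum_{j=1}^M\delta_j,$$

with survival function $S_0$. Let $g_j'$ and $g_j''$ be the averages of $g'(S_0)$ and $g''(S_0)$ over cell $j$. They equal $g'(1-j/M)$ and $g''(1-j/M)$ up to $O(1/M)$.

For a signed measure $\nu$ of total mass zero on the points, put $\bar\nu(j)=\nu(\{j+1,\dots,M\})$. Call $\nu$ *neutral* if $\sum_jg_j'\bar\nu(j)=0$. Equivalently, $\int u\,d\nu=0$ for a function $u$ with $u(j+1)-u(j)=g'_j$.

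An *offer* is a point $y$ together with a probability measure $\mu$ on the points such that $\mu-\delta_y$ is neutral. Take offers $(y_i,\mu_i)$ such that $\sum_i(\delta_{y_i}+\mu_i)$ gives each point mass at most $4$. Put $\theta=\kappa/(4M)$ and define a model as follows.

- With probability $2\theta$, offer $i$ is revealed at date 1. Then $Y_1$ is the reward of the point $y_i$, and $Y_2$ has law $\mu_i$.
- Otherwise $Y_1=Y_2$, distributed according to the remaining measure $\mu_0-\theta\sum_i(\delta_{y_i}+\mu_i)\ge0$.

Suppose the agent continues after offer $i$ with probability $(1+t_i)/2$, where $t_i\in[-1,1]$. Then the stopped reward has law

$$\mu_t=\mu_0+\theta\nu_t,\qquad \nu_t=\sum_it_i(\mu_i-\delta_{y_i}).$$

Write $D=\bar\nu_t$. There are at most $2M$ offers, so $\theta\|D\|_\infty\le\kappa$.

Both $\mu_t$ and $\mu_0$ dominate $(1-\kappa)\mathrm{Leb}$. On the relevant cells, their survival functions thus stay in a fixed compact subset of $(0,1)$. Taylor's formula and neutrality give

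$$\rho_g(\mu_t)=\rho_g(\mu_0)+\frac{\theta^2}{2M}J(t),\qquad J(t)=\sum_jg_j''D(j)^2+O\big(\theta\|D\|_\infty\|D\|^2\big),\tag{7.1}$$

where $\|\cdot\|$ is the Euclidean norm.

In our constructions, $M$ and $1/\kappa$ are polynomial in $n$. All data, including $\rho_g(\mu_0)$, can be computed to any inverse polynomial accuracy by finite differences and quadrature. To obtain a finite model, replace Lebesgue measure by a fine grid and round all probabilities. By Hölder continuity, this changes the objective by an arbitrarily small inverse polynomial, uniformly in $t$. We suppress this rounding below.

### 7.2 Proof of Theorem 4.1, part 1)

Choose $y_0\in(0,1)$ with $g'(1-y_0)>0$ and $a_0=g''(1-y_0)>0$. Let $c>0$ be a small rational constant. Implied constants in this subsection do not depend on $c$. Put

$$M=\lceil5n/c\rceil,\qquad\kappa=c,\qquad\eta=c/n,\qquad j_v=\lfloor My_0\rfloor+4v\quad(v=1,\dots,n).$$

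On the cells involved, $g_j'=g'(1-y_0)+O(c)$ and $g_j''=a_0+O(c)$.

For each vertex $v$ and each $i\in\{0,1\}$, create an offer at the point $j_v+i$. Its lottery gives mass $\eta$ to $j_w+i$ for every neighbour $w$ of $v$. The remaining mass is split into masses $p^\pm_{vi}$ at the points $j_v+i\pm1$ so as to achieve neutrality. The jumps to neighbours contribute $O(\eta n)=O(c)$ to the neutrality equation, so $p^\pm_{vi}=1/2+O(c)$. The mass condition of Sect. 7.1 holds for small $c$.

Since $g$ is convex, $\rho_g(\mu_t)$ is convex in $t$. It suffices to consider $t_{vi}\in\{-1,1\}$. Put $x_v=t_{v0}$, and let $k$ be the number of vertices with $t_{v1}=t_{v0}$.

Split $D=D_1+D_2$, where $D_1$ comes from the unit jumps and $D_2$ from the jumps to neighbours. Both are supported on $O(n)$ cells. On the cells $j_v-1$, $j_v$, $j_v+1$, the values of $D_1$ are

$$-t_{v0}\,p^-_{v0},\qquad t_{v0}\,p^+_{v0}-t_{v1}\,p^-_{v1},\qquad t_{v1}\,p^+_{v1}.$$

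The middle value is $(1+O(c))x_v$ if $t_{v1}=-t_{v0}$, and $O(c)$ otherwise. Therefore

$$\sum_jg_j''D_1(j)^2=A-k(a_0+O(c)),$$

where $A$ is computable and does not depend on $t$.

If $k=0$, then $D_2$ is supported on the cells $j_v$, and

$$D_2(j_v)=\eta\sum_{w\sim v}(x_v-x_w).$$

Changing one sign changes $D_2$ by at most $2d\eta$ in each cell. In general, then, $\|D_2\|_\infty\le2d\eta(k+1)$.

The remainder in (7.1) is $O(\theta n)=O(c^2)$. It follows that

$$J(t)=A-ka_0+O(c(k+1)).$$

For small $c$, the maximum is thus attained with $k=0$. In that case,

$$J(t)=A+2a_0\eta\sum_vx_v\sum_{w\sim v}(x_v-x_w)+O(c^2)=A+8a_0c\,\frac{\operatorname{cut}(x)}n+O(c^2),$$

where $\operatorname{cut}(x)$ counts the edges whose endpoints have different signs.

Take $\varepsilon=c^2\theta^2/M$, which is of order $n^{-3}$. An $\varepsilon$-approximation of the value determines the maximum cut up to $O(c)n$. For a small fixed $c$, this decides the problem in Theorem A.1. An exponent below $1/3$ would do so in time $\exp(O(n^{a}))$ with $a<1$, contradicting ETH. □

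### 7.3 Proof of Theorem 4.1, part 2)

In Sect. 7.2, long jumps had probability of order $1/n$. A concave part of $g$ allows much larger probabilities, provided the jumps can be arranged in a few monotone families.

Call a set of pairs $(v,w)$ a *chain* if it is totally ordered by the coordinatewise order. The following lemma is a simple version of the queue layouts of subdivisions studied by Dujmović and Wood [11].

**Lemma 7.1** *Let $r$ be the least odd integer with $2^r\ge n$. One can subdivide every edge of $H$ into a path of length $r+2$ and number the vertices of the resulting graph $H'$ by $1,\dots,N$, where $N=O(nr)$, so that its edges, written as ordered pairs, split into $R=2r+2$ chains.*

*Proof* Orient the edges of $H$ and list them in the order of their tails. Sort this list by heads, using $r$ rounds of stable binary radix sort. This produces $r+1$ lists. Create one new vertex for each position in each list, and number these vertices list by list. Route each edge from its tail through its successive positions to its head.

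The first edges of these paths form a chain, and so do the last edges. Each sorting round contributes two chains, one for each value of the bit. □

For $x=(x_e)\in[-1,1]^{E(H')}$, put

$$\operatorname{div}_v(x)=\sum_{e=(v,\cdot)}x_e-\sum_{e=(\cdot,v)}x_e,\qquad F(x)=\sum_v\operatorname{div}_v(x)^2.$$

**Lemma 7.2** *With degrees taken in $H'$,*

$$\max F=\sum_v\deg(v)^2-4\big(|E(H)|-\operatorname{maxcut}(H)\big).$$

*Proof* By convexity, we may take $x_e=\pm1$, which is an orientation of $H'$. If $v$ has $o_v$ outgoing and $i_v$ incoming edges, then $\operatorname{div}_v(x)^2=\deg(v)^2-4o_vi_v$.

Split the vertices according to whether $o_v\ge i_v$. An edge which has the majority direction at both endpoints crosses this cut. So at most $\sum_v\min(o_v,i_v)\le\sum_vo_vi_v$ edges of $H'$ are uncut. The subdividing paths have odd length, so each uncut edge of $H$ contains an uncut edge of $H'$. Hence $\sum_vo_vi_v\ge|E(H)|-\operatorname{maxcut}(H)$.

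Conversely, make the two sides of a maximum cut of $H$ sources and sinks, and alternate directions along the paths. Each uncut edge needs exactly one interior vertex with $o_v=i_v=1$. □

*Construction.* Choose disjoint compact intervals $I_-,I_+\subset(0,1)$ of positive length such that $g'(1-y)>0$ on both, $g''(1-y)<0$ on $I_-$, and $g''(1-y)>0$ on $I_+$. Put

$$\ell=3N(R+1),\qquad M=C_0\ell,\qquad\eta=r^{-4},\qquad\kappa=\eta^3,$$

where $C_0$ is a large integer constant.

Assign consecutive triples of points in $I_+$ to the vertices $1,\dots,N$. Let $\lambda_v$ be the uniform law on the triple of $v$. Choose a neutral signed measure $\xi_v$ on this triple with

$$|\xi_v|\le\lambda_v,\qquad\sum_jg_j''\bar\xi_v(j)^2=c_1,$$

where $c_1>0$ is a small constant independent of $v$ and $n$. This is achieved by taking $\bar\xi_v$ proportional to $(g'_{j+1},-g_j')$ on the two cells $j,j+1$ of the triple.

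Choose an integer $o$ such that the points $o-\ell,\dots,o+2\ell$ lie in $I_-$. Let $\mathcal Z$ be the set of the $3\ell$ cells between them, and put $o_k=o+3Nk$. For an edge $e=(v,w)$ in the $k$th chain, let

$$y_e=o_k+v+w.$$

These points are distinct and lie in $(o,o+\ell)$. Create two offers at $y_e$, with lotteries

$$\mu_e^\pm=\eta\big(\lambda_v+\lambda_w\pm(\xi_v-\xi_w)\big)+(1-2\eta)\big(p_e\delta_{y_e-\ell}+(1-p_e)\delta_{y_e+\ell}\big).$$

In the neutrality equation, the jumps by $\pm\ell$ contribute terms of order $M$ with opposite signs, and the other jumps contribute $O(\eta M)$. So for large $n$, some $p_e\in(0,1)$ gives neutrality. The same $p_e$ works for both signs because the $\xi_v$ are neutral. The mass condition of Sect. 7.1 holds for large $n$.

*Analysis.* Given the decisions $t_e^\pm\in[-1,1]$, put

$$x_e=\frac{t_e^+-t_e^-}2,\qquad s_e=t_e^++t_e^-,\qquad\mathcal E=\sum_{j\in\mathcal Z}D(j)^2.$$

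Outside $\mathcal Z$, we have

$$D=\eta(2\Xi+B),\qquad \Xi=\sum_v\operatorname{div}_v(x)\,\bar\xi_v.$$

Here $B$ is determined by the signed measure $\sum_{e=(v,w)}s_e(\lambda_v+\lambda_w)$. To the right of $\mathcal Z$ it is the tail function of this measure, and to the left it is minus the distribution function. Note that $\|\Xi\|^2=O(N)$ and $\sum_jg_j''\Xi(j)^2=c_1F(x)$.

**Lemma 7.3** *We have $\|B\|^2=O(r^3\mathcal E)$.*

*Proof* For $o\le j<j'\le o+\ell$,

$$D(j')-D(j)=\sum_{e:\,j<y_e\le j'}s_e.$$

In particular, $D$ is constant on $[o_k-N,o_k]$. So $D(o_k)^2\le\mathcal E/(N+1)$ for $1\le k\le R+1$.

Fix the $k$th chain. For $0\le i\le N$, let $T_i$ be the sum of $s_e$ over its edges $(v,w)$ with $v\le i$. Let $w_i$ be the largest second coordinate of these edges, or $0$ if there are none. By the chain property, $v\le i$ is equivalent to $v+w\le i+w_i$. Hence

$$T_i=D(o_k+i+w_i)-D(o_k),\qquad T_N=D(o_{k+1})-D(o_k).$$

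The numbers $i+w_i$ are distinct. Therefore $\sum_iT_i^2\le4\mathcal E$ and $T_N^2\le4\mathcal E/N$.

Consider the measure $\sum s_e\lambda_v$, summed over this chain. Its distribution function is bounded in absolute value by $|T_{i-1}|+|T_i|$ at the three points of vertex $i$, and by $|T_N|$ elsewhere. Its tail function is $T_N$ minus the distribution function. Both have squared norm $O(\mathcal E+M\mathcal E/N)=O(r\mathcal E)$.

The same argument applies to the second endpoints. The triangle inequality over these $2R$ terms proves the lemma. □

There is a constant $c_2>0$, depending only on $g$ and $I_-$, such that $g_j''\le-c_2$ on $\mathcal Z$ for large $n$. Use (7.1), Lemma 7.3 and the inequality $\eta^2\|\Xi\|\|B\|\le\eta^3\|\Xi\|^2+\eta\|B\|^2$. This gives

$$J(t)\le4c_1\eta^2F(x)-c_2\mathcal E+O(\eta^3N+\eta r^3\mathcal E).\tag{7.2}$$

Here $\eta r^3\to0$ and $\eta N=o(n)$.

Conversely, every $x$ is realised by decisions with all $s_e=0$. For these, $D=2\eta\Xi$ and $J(t)=4c_1\eta^2F(x)+O(\eta^3N)$. Consequently,

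$$\max_tJ(t)=4c_1\eta^2\big(\max F+o(n)\big).\tag{7.3}$$

Take $\varepsilon=\theta^2\eta^2n/(Mr)\ge n^{-2}(\log n)^{-O(1)}$. By (7.1), (7.3) and Lemma 7.2, an $\varepsilon$-approximation of the value determines $\operatorname{maxcut}(H)$ up to $o(n)$. An exponent below $1/2$ therefore contradicts ETH. □

*Proof of Remark 4.5* Merge the two offers of each edge into one choice between the lotteries $(\mu_e^++\delta_{y_e})/2$ and $(\mu_e^-+\delta_{y_e})/2$. This imposes $s_e=0$. The sign of $g''$ on $I_-$ then plays no role, and (7.3) holds as soon as $g''$ is positive somewhere. □

### 7.4 Proof of Theorem 4.3

Let

$$\sigma_0(p)=1+\gamma\cos2\pi p,\qquad g(s)=s+\frac\gamma{2\pi}\sin2\pi s.$$

This $g$ is regular, and it is neither convex nor concave. It satisfies $\rho_g(X)=\int_0^1\sigma_0q_X$.

Upper signs below refer to (1.1), and lower signs to (1.2). By the Hardy–Littlewood inequality and the symmetry of $\sigma_0$, the objective at $X$ is the supremum, respectively infimum, of

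$$\int_0^1\sigma q_X\mp\frac12\|\sigma-\sigma_0\|_{L^2}^2=\rho_g(X)\pm\frac12\operatorname{Var}X\mp\frac12\big\|\sigma-\sigma_0\mp(q_X-E[X])\big\|_{L^2}^2.$$

Here $\sigma$ ranges over $[0,2]$-valued functions with mean one such that $\pm\sigma$ is nondecreasing.

Let $X$ have law $\mu_t$, with $\kappa$ small. This law is $(1-\kappa)\mathrm{Leb}$ plus atoms of mass at most $2\kappa/M$ at the points. So $q_X$ is continuous and has slope at least one, except on at most $M$ flat pieces of length at most $2\kappa/M$. Each flat piece is preceded by a rising piece of length at least $(1-\kappa)/M$.

For each flat piece $[p,p+l]$, reparametrise $\sigma_0$ so that it runs at double speed on $[p-l,p]$ and is constant on $[p,p+l]$. The resulting $\tilde\sigma_0$ has Lipschitz constant at most $4\pi\gamma<1$, and $\|\tilde\sigma_0-\sigma_0\|_{L^2}^2=O(\kappa^3M^{-2})$.

Take $\sigma=\tilde\sigma_0\pm(q_X-E[X])$, recentred to have mean one. It has the required monotonicity, and it lies in $[0,2]$ because $|q_X-E[X]|\le1/2+\kappa$. Hence the objective equals

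$$\rho_g(X)\pm\tfrac12\operatorname{Var}X+O(\kappa^3M^{-2}).\tag{7.4}$$

Let $e_0$ be the mean of $\mu_0$, and write $\operatorname{Var}X=E[(X-e_0)^2]-(E[X]-e_0)^2$. The first term is linear in the law. We absorb it by defining neutrality with the slopes

$$g_j'\pm\big((j+\tfrac12)/M-e_0\big)$$

in place of $g'_j$. These slopes lie in $[1/3,2]$, and consecutive ones differ by $O(1/M)$. The construction of Sect. 7.3 applies unchanged, and $\sum_j\bar\xi_v(j)=O(1/M)$.

The other two terms in (7.4) change $J(t)$ by $O(\kappa M)=o(\eta^2n)$ and by $\mp M^{-1}(\sum_jD(j))^2$. By the Cauchy–Schwarz inequality and Lemma 7.3,

$$\frac1M\Big(\sum_jD(j)\Big)^2\le\frac9{C_0}\mathcal E+O\big(\eta^2r^3\mathcal E+\eta^2/M\big).$$

If $C_0\ge18/c_2$, the terms involving $\mathcal E$ are absorbed by $-c_2\mathcal E$ in (7.2). Thus (7.3) still holds. Rounding to a finite model is harmless because the densities are bounded by $2$. We conclude as in Sect. 7.3. □

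### 7.5 Proof of Corollary 4.4

Combine any of the above constructions with Theorem A.1. From a formula, we obtain in polynomial time a finite model, a threshold $x$ and an inverse polynomial $\varepsilon$. The value exceeds $x$ if the formula is satisfiable, and it is at most $x-\varepsilon$ otherwise. A polynomial dual would therefore put unsatisfiability in NP, which implies $\mathrm{NP}=\mathrm{coNP}$. □

## Appendix

The first quoted result combines the quasilinear PCP theorem of Dinur [10], which builds on Ben-Sasson and Sudan [5], with the linear-size reductions to bounded-degree maximum cut of Papadimitriou and Yannakakis [21].

**Theorem A.1** *There are constants $d,C,\gamma_0>0$ and a polynomial-time algorithm with the following property. It maps a 3-CNF formula with $L\ge3$ clauses to a number $k_0$ and a graph $H$ with $n\le CL(\log L)^C$ vertices and degrees at most $d$. If the formula is satisfiable, then $\operatorname{maxcut}(H)\ge k_0+\gamma_0n$. Otherwise $\operatorname{maxcut}(H)\le k_0$.*

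The second is the convergence rate of the Frank–Wolfe method; see Jaggi [16, Theorem 1]. We apply it to the closure of the set of stopped laws, choosing attained laws as linear minimisers.

**Theorem A.2** *Let $f$ be convex with $L$-Lipschitz gradient on a compact convex set of Euclidean diameter $D$. After $k\ge1$ linear minimisations over this set, the Frank–Wolfe method returns a convex combination of the minimisers at which $f$ exceeds its minimum by at most $2LD^2/(k+2)$.*
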